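# The Price of Ignoring the Hierarchy in Noise-Free Batch Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner must know the label hierarchy in order to attain the optimal tree-induced error, when i.i.d. examples are labeled without noise by a member of a known hypothesis class. We show that in general it must. For every $n\ge2$ we construct a class with at most $2^{2^{n^2}}$ labels and a family of trees of diameter at most $n+2$. Every learner that is not told the tree has, on some tree of the family, a worst-case error $\Omega(n)$ times the optimum. This is tight in the diameter. With countably many labels, we obtain a family of two-group taxonomies that are each learnable at rate $1/(m+1)$ from $m$ examples, although no single learner learns them all. We then limit the loss for finite label sets. For every class with $k$ labels, one learner, not claimed to be efficient, has expected error $O(N_\gamma\log k\log m/m)$ under every metric $\gamma$ at once. Here $N_\gamma$ is a weighted Natarajan dimension, and any guarantee $\Lambda/(m+1)$ valid for all $m$ requires $\Lambda=\Omega(N_\gamma)$, even for a learner designed for $\gamma$.

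## 1. Introduction

When labels are arranged in a taxonomy, confusing two siblings is a minor mistake and confusing two distant branches is a serious one. Dekel et al. (2004) measured this by the *tree-induced error*, the length of the path between the predicted and the correct label. They bounded this error for their Hieron algorithm on separable data, and found in experiments that it was lower than the error of a flat classifier. The tree serves two purposes in their work. It determines which classifiers are considered simple, and it determines the cost of each mistake. The first purpose amounts to choosing a hypothesis class. This paper is about the second: once the class is fixed, does the learner still need the tree?

With noisy labels it clearly does, since the best prediction is a median of the label distribution on the tree (Ramaswamy et al., 2015). Without noise there are good reasons to expect the opposite. One classifier is then perfect for all trees, and the standard method, finding a hypothesis consistent with the sample, never consults the loss. One could therefore hope to train once and be nearly optimal for whichever taxonomy is later used for evaluation.

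Earlier work mostly treats one loss at a time. For the flat error, a class with $k$ labels and Natarajan dimension $d$ can be learned with error $O(d\log k\log m/m)$ (Natarajan, 1989; Ben-David et al., 1995). With many labels, optimal learners may have to predict outside the class (Daniely & Shalev-Shwartz, 2014), and the Natarajan dimension ceases to govern learnability (Brukhim et al., 2022). For real-valued and metric losses, Simon (1997) gave lower bounds through a scaled Natarajan dimension, Attias et al. (2023) characterized realizable learnability, and Cohen et al. (2026) studied universal consistency. The learners in these works are given the loss. Omnipredictors (Gopalan et al., 2022; Hu et al., 2026) are trained without it, but use it when making a prediction. To our knowledge, it was not known whether a learner that never sees the metric can be optimal for all metrics up to a constant.

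Our main result is that no such learner exists in general. Treating all mistakes alike costs at most a factor equal to the diameter of the tree. We construct classes, with doubly exponentially many labels, on which no learner unaware of the tree does better, up to a constant. The lower bound covers randomized and improper learners with unlimited computation. With countably many labels it becomes a failure of learnability. The construction stores shares of a polynomial in the labels of other instances, in a manner reminiscent of secret sharing (Shamir, 1979). The learner that knows the tree orients a graph of ambiguous labelings, following the one-inclusion strategy of Haussler et al. (1994b).

Our second result is that the classical flat bound holds for all metrics simultaneously. With $k$ labels, a single learner attains it with $d$ replaced by the largest total severity of a shattered set. Covering arguments in the style of Alon et al. (1997) treat each scale of severity separately and pay further logarithms. Our proof treats all scales together. It analyzes sampling from a Bayesian posterior (Haussler et al., 1994a), using a weighted form of the shifting argument of Haussler (1995) and the principle that random observations weaken correlations (Montanari, 2008; Raghavendra & Tan, 2012).

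Sec. 2 gives the definitions. Sec. 3 contains the construction and the impossibility results. Sec. 4 analyzes the learner for all hierarchies. Sec. 5 examines the dependence on the number of labels and states what remains open.

## 2. Problem Setting

Let $\mathcal X$ be a countable instance domain, let $\mathcal Y$ be a set of $k$ labels, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Except in Corollary 2, $k$ is finite. A *metric* $\gamma$ on $\mathcal Y$ is allowed to vanish on distinct labels. The main example is the number of edges between two labels in a tree with vertex set $\mathcal Y$. We denote the diameter of such a tree by $\gamma_{\max}$. Two other examples are the *flat* metric $\mathbf 1[u\ne v]$ and a *two-group taxonomy*, which splits $\mathcal Y$ in two and equals $1$ across the groups and $0$ within them.

A learner receives $m$ examples $(x_i,g(x_i))$, where the target $g\in\mathcal H$ is unknown and the instances are drawn independently from a distribution $\mathcal D$. It may be randomized and may return any classifier $f:\mathcal X\to\mathcal Y$. Its error is
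$$\mathrm{err}_\gamma(f)=\mathbb E_{x\sim\mathcal D}\,\gamma(f(x),g(x)).$$
Our benchmark $\Lambda_\gamma$ is the infimum of the numbers $\Lambda$ for which some learner, designed for $\mathcal H$ and $\gamma$, satisfies
$$\mathbb E\,\mathrm{err}_\gamma(f)\le\frac{\Lambda}{m+1}\qquad\text{for all } m\ge0,\ \mathcal D,\ g\in\mathcal H. \tag{1}$$
This is the form of guarantee that a cumulative error bound, such as Hieron's, yields under random stopping. A *blind* learner may depend on $\mathcal H$, but it is fixed before $\gamma$ is chosen.

A *cube* consists of distinct instances $x_1,\dots,x_d$ and pairs of distinct labels $\{a_i,b_i\}$ such that $\mathcal H$ realizes all $2^d$ ways of labeling each $x_i$ from its pair. Define
$$N_\gamma=\sup_{\text{cubes}}\ \sum_{i=1}^d\gamma(a_i,b_i).$$
For the flat metric this is the Natarajan dimension. Cubes with $d=1$ show that $\gamma(f(x),g(x))\le N_\gamma$ for all $f,g\in\mathcal H$.

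**Lemma 1.** *For every class and every metric, $N_\gamma\le2e\Lambda_\gamma$.*

*Proof.* Fix a cube. Let $\mathcal D$ be uniform on its instances, let the target realize a uniformly random one of its labelings, and take $m=d-1$. Each $x_i$ is absent from the sample with probability $(1-1/d)^{d-1}\ge1/e$. In that case any prediction on $x_i$ has expected cost at least $\gamma(a_i,b_i)/2$, by the triangle inequality. Hence Eq. (1) forces $\Lambda/d\ge\sum_i\gamma(a_i,b_i)/(2ed)$. □

## 3. A Class That Requires the Hierarchy

We want the label of an unseen instance to be ambiguous no matter which other labels are known. At the same time, a learner that knows the tree should make few serious mistakes on every target. We achieve this by making the serious ambiguities form a forest.

Fix $n\ge2$ and let $\mathcal X=\{0,1,\dots,n\}$. For $x=1,\dots,n$ we define a finite field $\mathbb F_{(x)}$ of characteristic two and a set of polynomials $\mathcal P_x$. The field $\mathbb F_{(1)}$ has two elements, and for $x>1$ the field $\mathbb F_{(x)}$ has $|\mathcal P_{x-1}|$ elements. The set $\mathcal P_x$ consists of the multilinear polynomials in $t_1,\dots,t_{x-1}$ over $\mathbb F_{(x)}$. By induction, $\log_2|\mathcal P_x|=2^{x(x-1)/2}$.

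For $1\le z<x$, fix an injection $\iota_{zx}:\mathcal P_z\to\mathbb F_{(x)}$. Given $q\in\mathcal P_x$ and $r\in\mathcal P_z$, let $q[z{:}r]\in\mathcal P_x$ be the result of substituting $\iota_{zx}(r)$ for $t_z$ in $q$. Since $q$ has degree at most one in $t_z$,
$$q\neq0\ \text{ and }\ q[z{:}r]=q[z{:}r']=0\quad\Longrightarrow\quad r=r'. \tag{2}$$

The label set consists of *path labels* $v_0,\dots,v_n$ and, for each $x\ge1$, the *leaves of index $x$*, which are the elements of $\{x\}\times\mathcal P_x\times\dots\times\mathcal P_n$. We call the $\mathcal P_x$ entry of such a leaf its *key*. The number of labels satisfies $k\le n|\mathcal P_n|^n+n+1\le2^{2^{n^2}}$.

The class $\mathcal H_n$ has one member for every $\mathbf p\in\mathcal P_1\times\dots\times\mathcal P_n$. It is defined by $h_{\mathbf p}(0)=v_0$ and
$$h_{\mathbf p}(x)=\big(x,\ p_x,\ p_{x+1}[x{:}p_x],\ \dots,\ p_n[x{:}p_x]\big). \tag{3}$$
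Thus the label of $x$ contains its own key and a share of each later key.

The trees are indexed by $\mathbf a\in\mathcal P_1\times\dots\times\mathcal P_n$ and $\boldsymbol\sigma\in\{0,n\}^n$. The tree $\mathcal T(\mathbf a,\boldsymbol\sigma)$ contains the path $v_0,\dots,v_n$. A leaf of index $x$ is attached to $v_{\sigma_x}$ if its key is $a_x$, and to the opposite end $v_{n-\sigma_x}$ otherwise. The diameter is at most $n+2$.

We now derive a learner for $\mathcal T(\mathbf a,\boldsymbol\sigma)$. To find the correct end of the path, it must decide whether $p_x=a_x$. For $I\subseteq\{1,\dots,n\}$, define a graph $G_I$ on the vertex set $\prod_{z\in I}\mathcal P_z$. Two vertices $\mathbf u,\mathbf u'$ that differ only in coordinate $x$ are joined by an edge of *direction* $x$ if $u'_x=a_x$ and
$$(u_x-a_x)[z{:}u_z]=0\qquad\text{for all }z\in I\text{ with }z<x. \tag{4}$$

**Lemma 2.** *The graph $G_I$ is a forest.*

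*Proof.* Suppose that it has a cycle, and let $x$ be the largest direction used by the cycle. Take a cycle edge of direction $x$, and let $\mathbf u$ be its endpoint with $u_x\ne a_x$. Walk along the cycle from $\mathbf u$, away from this edge. Coordinate $x$ must return to $a_x$, so we meet a second edge of direction $x$. Let $\mathbf w$ be the vertex at which we first meet one.

Then $w_x=u_x$, and $w_z=u_z$ for $z>x$. Both vertices satisfy Eq. (4) with the same nonzero polynomial $u_x-a_x$, so Eq. (2) gives $w_z=u_z$ for $z<x$ as well. Hence $\mathbf w=\mathbf u$. But a vertex with $u_x\neq a_x$ lies on at most one edge of direction $x$, a contradiction. □

Choose in advance a root in every component of every $G_I$. The learner resolves each ambiguity in favor of the root, as described in Algorithm 1.

---
**Algorithm 1** Prediction given the tree $\mathcal T(\mathbf a,\boldsymbol\sigma)$

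**Input:** a sample $S$ labeled by some $h_{\mathbf p}$, and an instance $x$.

1. If $x=0$, predict $v_0$. If $x$ appears in $S$, predict its label. Otherwise continue.
2. Let $I$ consist of $x$ and the nonzero instances of $S$.
3. If $S$ contains a share $p_x[z{:}p_z]$ different from $a_x[z{:}p_z]$, declare $p_x\ne a_x$.
4. Otherwise, let $\mathbf u$ be the vertex of $G_I$ with $u_x=a_x$ and $u_z=p_z$ for $z\neq x$. Declare $p_x\ne a_x$ if $\mathbf u$ is joined to its parent in direction $x$, and declare $p_x=a_x$ if not.
5. Predict $v_{\sigma_x}$ if equality was declared, and $v_{n-\sigma_x}$ otherwise.
---

**Theorem 1.** *For every $n\ge2$, the class $\mathcal H_n$ has the following properties.*

*(i) For every tree $\mathcal T(\mathbf a,\boldsymbol\sigma)$, every target, every distribution and every $m\ge0$, the expected tree-induced error of Algorithm 1 is at most $2n/(m+1)$.*

*(ii) For every learner and every $m\ge n-1$, there are a tree $\mathcal T(\mathbf a,\boldsymbol\sigma)$, a target and a distribution on which the expected tree-induced error of the learner is at least $n^2/(2e(m+1))$.*

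*Proof.* (i) Let $\mathbf p_I=(p_z)_{z\in I}$. We claim that a wrong declaration on $x$ implies that $\mathbf p_I$ is joined to its parent in direction $x$. Step 3 is never wrong, so consider Step 4. If $p_x=a_x$, then $\mathbf p_I=\mathbf u$ and the claim is immediate. If $p_x\neq a_x$, then all shares have matched, so $\mathbf p_I$ is adjacent to $\mathbf u$ in direction $x$. A wrong declaration then implies that $\mathbf p_I$ is not the parent of $\mathbf u$. By Lemma 2, $\mathbf u$ is the parent of $\mathbf p_I$, which proves the claim.

Now fix $m+1$ examples, and predict each of them from the other $m$. At most $n$ of these predictions go beyond Step 1, and they all use the same set $I$. By the claim, at most one of them makes a wrong declaration. A correct declaration costs $1$ and a wrong one costs $n+1$, so the total cost is at most $2n$. The training and test examples are exchangeable, and (i) follows.

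(ii) Let $\mathcal D$ give mass $1/(m+1)$ to each of $1,\dots,n$ and the remaining mass to $0$. Draw $\mathbf p$ and $\boldsymbol\sigma$ uniformly and independently. Use the target $h_{\mathbf p}$ and the tree $\mathcal T(\mathbf p,\boldsymbol\sigma)$. The correct label of $x\geq1$ is then attached to $v_{\sigma_x}$. Condition on the instances in the sample, suppose that $x$ is not among them, and let $\hat y$ be the prediction on $x$. Note that $\boldsymbol\sigma$ is independent of $(\mathbf p,\hat y)$. There are three cases.

If $\hat y$ is a path label, its expected distance from $v_{\sigma_x}$ is $n/2$.

If $\hat y$ is a leaf of index $z\ne x$, then $\sigma_z$ and $\sigma_x$ are independent, so $\hat y$ is attached to the wrong end with probability $1/2$.

Finally, suppose that $\hat y$ is a leaf of index $x$. Consider the map on parameters that replaces $p_x$ by
$$p_x+\prod_{1\le z<x}\big(t_z-\iota_{zx}(p_z)\big).$$
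This map is an involution and it changes $p_x$. It preserves every share $p_x[z{:}p_z]$, and hence, by Eq. (3), the label of every instance other than $x$. It therefore preserves the sample and the law of $\hat y$. The key of $\hat y$ can be correct for at most one of the two paired parameters, so $\hat y$ is attached to the wrong end with probability at least $1/2$.

In every case the expected cost is at least $n/2$. Each $x\ge1$ is absent from the sample with probability $(1-\frac1{m+1})^m\ge1/e$. The expected error is thus at least $\frac n{m+1}\cdot\frac1e\cdot\frac n2$, and some choice of $(\mathbf p,\boldsymbol\sigma)$ attains this value. □

The lower bound uses a tree that depends on the target. The upper bound takes no advantage of this, since it holds for every tree paired with every target.

**Corollary 1.** *For every class, some blind learner satisfies Eq. (1) with $\Lambda=O(\gamma_{\max}\Lambda_\gamma)$ for all trees at once. If the number of labels is unrestricted, the factor $\gamma_{\max}$ cannot be improved by more than a constant. For infinitely many $k$, a factor $\Omega(\sqrt{\log\log k})$ is necessary on some class with $k$ labels.*

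*Proof.* Every tree satisfies $\mathbf 1[u\ne v]\le\gamma(u,v)\le\gamma_{\max}\mathbf 1[u\ne v]$. Hence $\Lambda_{\rm flat}\le\Lambda_\gamma$, and a near-optimal flat learner gives the upper bound. By Thm. 1, every blind learner for $\mathcal H_n$ loses a factor of at least $n/(4e)$, while $\gamma_{\max}\le n+2$ and $\log_2\log_2k\le n^2$. □

**Corollary 2.** *There are a class with countably many labels and a family of two-group taxonomies, each with $\Lambda_\gamma\le1$, such that for every learner some $\gamma$ in the family satisfies*
$$\limsup_{m\to\infty}\ \sup_{\mathcal D,\,g}\ \mathbb E\,\mathrm{err}_\gamma(f)\ \ge\ \frac1{2e}.$$

*Proof.* Take the union of the classes $\mathcal H_n$ on the domain $\{0,1,2,\dots\}$. Each $\mathcal H_n$ uses its own copy of its leaves and of $v_0$, and it assigns that copy of $v_0$ to all instances above $n$. A choice of $(\mathbf a,\boldsymbol\sigma)$ for every $n$ defines a taxonomy. One group consists of the copies of $v_0$ and the leaves attached to them, and the other group consists of the remaining leaves.

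A single example reveals $n$. We can then run Algorithm 1 and predict any label from the declared group. Only wrong declarations have a cost, so the proof of Thm. 1(i) gives $\Lambda_\gamma\le1$.

Now fix a learner, and choose the parameters uniformly and independently for all $n$. For $m=n-1$, let the target be $h_{\mathbf a}\in\mathcal H_n$. The proof of Thm. 1(ii) gives an average error of at least $1/(2e)$, with all labels other than the leaves of $\mathcal H_n$ of index $x$ handled by the randomness of $\sigma_x$. Errors are bounded by one, so the reverse Fatou lemma yields a choice of parameters with the stated limit superior. □

These results need many trees. For one known tree there is no comparable conflict between the number of mistakes and their severity. Suppose that two learners satisfy Eq. (1) for $(\gamma,\Lambda)$ and $(\gamma',\Lambda')$, with $\Lambda,\Lambda'>0$, and predict $u$ and $u'$. Predict a label $v$ that minimizes $\gamma(v,u)/\Lambda+\gamma'(v,u')/\Lambda'$. Comparison with the correct label $y$ gives
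$$\gamma(v,y)/\Lambda\le2\gamma(u,y)/\Lambda+\gamma'(u',y)/\Lambda',$$
and symmetrically for $\gamma'$. Both guarantees therefore hold within a factor of three.

## 4. Learning for All Hierarchies at Once

We now bound the loss of a blind learner in terms of $k$ and $m$. Until Corollary 3, we assume that $\mathcal X$ is finite and that $\mathcal D$ is known. We analyze the learner that draws a hypothesis $f$ from a Bayesian posterior, and then remove the prior by the minimax theorem.

The plan is to compare both $f(x)$ and $g(x)$ with a third label, drawn from an earlier posterior. If a short block of examples can hardly distinguish two labels, then the distance between them can be charged to a cube. The charge will be valid for every metric. It rests on the following weighted version of the density bound for one-inclusion graphs.

**Lemma 3.** *Let $\nu$ be a distribution on $\{0,1\}^d$ and let $\lambda_1,\dots,\lambda_d\ge0$. Let $N$ be the largest value of $\sum_{i\in J}\lambda_i$ over the sets $J$ shattered by the support of $\nu$. Then*
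$$\sum_i\lambda_i\sum_{\{\mathbf s,\mathbf s'\}}\min\{\nu(\mathbf s),\nu(\mathbf s')\}\le N,$$
*where the inner sum is over the pairs that differ exactly in coordinate $i$.*

*Proof.* For a subset $A$ of the support, let $e_i(A)$ be the number of such pairs inside $A$. It suffices to prove $\sum_i\lambda_ie_i(A)\le N|A|$, since we can then integrate over the level sets $A=\{\nu>t\}$.

Shifting in coordinate $j$ changes that coordinate from $1$ to $0$ in each member of $A$ for which the result is not already in $A$. It preserves $|A|$ and creates no new shattered set (Haussler, 1995). It also preserves $e_j$. For $i\neq j$, consider a square spanned by coordinates $i$ and $j$. If it contains two edges of direction $i$, it is full and does not change. If it contains one, then after the shift it contains its bottom edge. So $e_i$ does not decrease.

Repeated shifting produces a downward closed set $A'$. For this set, $\sum_i\lambda_ie_i(A')=\sum_{\mathbf s\in A'}\sum_{i:s_i=1}\lambda_i$. The support of each $\mathbf s\in A'$ is shattered, so the sum is at most $N|A|$. □

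Fix a distribution $\pi$ on $\mathcal H$ and an integer $\ell\ge0$, and consider the following *pairing experiment*. Draw $h\sim\pi$ and, independently, $\mathbf z=(z_0,\dots,z_\ell)\sim\mathcal D^{\ell+1}$. Write $q_x$ for the law of $h(x)$ under $\pi$. For each $i$, draw an independent *decoy* $c_i\sim q_{z_i}$ and form the unordered pair $P_i=\{h(z_i),c_i\}$. Let $\mathbf P=(P_0,\dots,P_\ell)$.

If $|P_i|=2$, consider the conditional probabilities of the two possible values of $h(z_i)$, given $\mathbf z$, $\mathbf P$ and all $h(z_j)$ with $j\ne i$. Let $\beta_i$ be their absolute difference. If $|P_i|=1$, let $\beta_i=0$. Define
$$B_i=\mathbb E[\beta_i\mid\mathbf z,\mathbf P],\qquad b^\pi(u,x,c)=\mathbb E[B_0\mid h=u,\ z_0=x,\ c_0=c].$$
These numbers lie in $[0,1]$ and measure how well a true label can be told from its decoy.

For fixed $x$, let $L$ be the law of the labeled block $\xi=(z_j,h(z_j))_{j=1}^\ell$, and let $L_a$ be its law given $h(x)=a$. Let $\tau(a)$ be the total variation distance between $L_a$ and $L$, and put $\bar\tau=\sum_aq_x(a)\tau(a)$.

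**Lemma 4.** *(i) For every $u$ in the support of $\pi$ and every metric $\gamma$,*
$$\mathbb E_{x\sim\mathcal D}\,\mathbb E_{c\sim q_x}\big[\gamma(u(x),c)\,(1-b^\pi(u,x,c))\big]\le\frac{2N_\gamma}{\ell+1}.$$
*(ii) Whenever the conditioning event has positive probability,*
$$\mathbb E[B_0\mid z_0=x,\ h(x)=a]\le2(\tau(a)+\bar\tau).$$

*Proof.* (i) Condition on $(\mathbf z,\mathbf P)$. The labels $h(z_i)$ with $|P_i|=2$ form a random binary vector. Call its law $\nu$. Any index set shattered by the support of $\nu$ has distinct instances and gives a cube of $\mathcal H$. The inner sum in Lemma 3 equals $(1-B_i)/2$. Taking $\lambda_i$ to be the distance between the elements of $P_i$, we obtain
$$\sum_{i=0}^\ell\gamma(h(z_i),c_i)(1-B_i)\le2N_\gamma$$
for every outcome of the experiment. Given $h=u$, the pairs $(z_i,c_i)$ are i.i.d., so all $\ell+1$ terms have the same expectation.

(ii) If $c_0=a$, then $B_0=0$. Let $c\ne a$, and condition on $z_0=x$ and $P_0=\{a,c\}$. The two values of $h(x)$ are then equally likely, and $\xi$ has law $(L_a+L_c)/2$. Given $\xi$, the other decoys carry no information on $h(x)$. Hence
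$$\beta_0=\frac{|L_a(\xi)-L_c(\xi)|}{L_a(\xi)+L_c(\xi)}.$$
The mean of $\beta_0$, and so of $B_0$, is the total variation distance between $L_a$ and $L_c$. This is at most $\tau(a)+\tau(c)$. Conditioning further on $h(x)=a$, an event of probability $1/2$, at most doubles the mean. Averaging over $c\sim q_x$ completes the proof. □

We next show that true labels are rarely easy to tell from decoys for long. Let $k,m\ge2$ and set
$$Q=10\ln k\ln m,\qquad W=\lceil576\,Q\rceil,\qquad\ell=\lfloor m/W\rfloor .$$
Note that $Q\ge\ln k+2\ln m$ and $Q\ge(2\ln k+1)\lceil\log_2m\rceil$.

Draw $g$ from a prior $\pi_0$, and draw a sample $S$ of size $m$ labeled by $g$. Split its first $W\ell$ examples into blocks $S_1,\dots,S_W$ of length $\ell$. Let $\pi_s$ be the posterior given $S_{\le s}=(S_1,\dots,S_s)$, and let $q_{s,x}$ be the law of $h(x)$ under $\pi_s$. For $u$ in the support of the final posterior, define
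$$X_s(u,x)=\mathbb E_{c\sim q_{s-1,x}}\,b^{\pi_{s-1}}(u,x,c).$$
We say that $x$ is *good for $u$* if $\sum_{s=1}^WX_s(u,x)\le W/4$.

**Lemma 5.** *Every $x$ in the support of $\mathcal D$ is good for $g$ with probability at least $1-4/m$.*

*Proof.* Fix $x$, and write $y=g(x)$ and $q_s=q_{s,x}$. Let $\tau_s(\cdot)$ and $\bar\tau_s$ refer to the pairing experiment for $\pi_{s-1}$. They are determined by $S_{\le s-1}$.

We first bound $\sum_s\tau_s(y)^2$. In the notation of that experiment, Bayes' rule gives $q_s(a)/q_{s-1}(a)=L_a(S_s)/L(S_s)$. The standard inequality between Hellinger affinity and total variation then gives
$$\mathbb E\left[\sqrt{\frac{q_{s-1}(y)}{q_s(y)}}\ \middle|\ y,\,S_{\le s-1}\right]=\sum_\xi\sqrt{L_y(\xi)L(\xi)}\le\sqrt{1-\tau_s(y)^2}\le e^{-\tau_s(y)^2/2}.$$
So for each $t$, the sequence $q_s(y)^{-1/2}\exp\big(\frac12\sum_{j=t+1}^s\tau_j(y)^2\big)$, $s\ge t$, is a supermartingale. We have $q_W(y)\le1$ and $\mathbb E[q_t(y)^{-1/2}\mid S_{\le t}]=\sum_a\sqrt{q_t(a)}\le\sqrt k$. Therefore
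$$\mathbb E\Big[\exp\Big(\tfrac12\sum_{s>t}\tau_s(y)^2\Big)\ \Big|\ S_{\le t}\Big]\le\sqrt k. \tag{5}$$
By Markov's inequality with $t=0$, the bound $\sum_s\tau_s(y)^2\le Q$ fails with probability at most $1/m$.

We next bound $\sum_s\bar\tau_s^2$. Since $\bar\tau_s^2\le\mathbb E[\tau_s(y)^2\mid S_{\le s-1}]$, Eq. (5) and Jensen's inequality give
$$\mathbb E\Big[\sum_{s>t}\bar\tau_s^2\ \Big|\ S_{\le t}\Big]\le\ln k\qquad\text{for every }t.$$
Divide the rounds into phases, ending a phase as soon as its sum of $\bar\tau_s^2$ reaches $2\ln k$. Given the blocks preceding a phase, it is completed with probability at most $1/2$. Each phase contributes at most $2\ln k+1$. Except with probability $1/m$, fewer than $\lceil\log_2m\rceil$ phases are completed, and then $\sum_s\bar\tau_s^2\le Q$.

It remains to relate these sums to $X_s$. In the experiment for $\pi_{s-1}$, fix $h=g$, $z_0=x$ and $\xi=S_s$, and let $Y_s\in[0,1]$ be the average of $B_0$ over the decoys. Then $Y_s$ is a function of $y$ and $S_{\le s}$. By the definition of $X_s$ and by Lemma 4(ii),
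$$\mathbb E[Y_s\mid g,S_{\le s-1}]=X_s(g,x),\qquad\mathbb E[Y_s\mid y,S_{\le s-1}]\le2(\tau_s(y)+\bar\tau_s).$$
Apply the Azuma–Hoeffding inequality in each of these two filtrations. A one-sided deviation of $\sqrt{WQ}$ has probability at most $e^{-2Q}\le1/m$ in each. Outside the four exceptional events, the Cauchy–Schwarz inequality gives
$$\sum_sX_s(g,x)\le2\sum_s\big(\tau_s(y)+\bar\tau_s\big)+2\sqrt{WQ}\le6\sqrt{WQ}\le W/4.\qquad\square$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be finite, let $k,m\ge2$, and fix $\mathcal H$ and $\mathcal D$. Some randomized learner returns a hypothesis $f\in\mathcal H$ consistent with the sample and satisfies, for every target,*
$$\mathbb E\left[\sup_\gamma\frac{\mathrm{err}_\gamma(f)}{N_\gamma}\right]\le\frac{C\ln k\ln m}{m}. \tag{6}$$
*The supremum is over all metrics on $\mathcal Y$, with $0/0=0$.*

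*Proof.* First let $g\sim\pi_0$, and draw $f$ from the posterior given $S$. Then $(f,S)$ and $(g,S)$ have the same law. Let $E$ be the set of instances that fail to be good for at least one of $f$ and $g$. By Lemma 5, $\mathbb E\,\mathcal D(E)\le8/m$.

Fix $f$, $g$, $S$ and a metric $\gamma$. For every label $c$ and all $b,b'\in[0,1]$, the triangle inequality gives
$$\gamma(f(x),g(x))(1-b-b')\le\gamma(f(x),c)(1-b)+\gamma(g(x),c)(1-b').$$
Substitute $b=b^{\pi_{s-1}}(f,x,c)$ and $b'=b^{\pi_{s-1}}(g,x,c)$. Average over $c\sim q_{s-1,x}$ and over $s=1,\dots,W$. For $x\notin E$, the left side becomes at least $\gamma(f(x),g(x))/2$. The right side is nonnegative, and by Lemma 4(i) its mean over $x\sim\mathcal D$ is at most $4N_\gamma/(\ell+1)$. For $x\in E$ we use $\gamma(f(x),g(x))\le N_\gamma$. Thus
$$\mathrm{err}_\gamma(f)\le N_\gamma\Big(\frac8{\ell+1}+\mathcal D(E)\Big).$$
The set $E$ does not depend on $\gamma$, and $\ell+1>m/W$. So the left side of Eq. (6), averaged over $g\sim\pi_0$, is at most $8(W+1)/m\le C\ln k\ln m/m$.

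Now consider the finite zero-sum game in which one player chooses $g$ and the other chooses a map from samples to consistent hypotheses. The payoff is the left side of Eq. (6). We have shown that every prior has a response meeting the bound. By the minimax theorem, one randomized learner meets it for every $g$. □

In Eq. (6) the hierarchy may even be chosen after the classifier has been inspected. If it is merely hidden from the learner, we can dispense with the knowledge of $\mathcal D$ and the finiteness of $\mathcal X$.

**Corollary 3.** *For every class with $k\ge2$ labels there is a blind learner such that, for every $m\ge2$, every distribution, every target and every metric $\gamma$,*
$$\mathbb E\,\mathrm{err}_\gamma(f)\ \le\ eC\,N_\gamma\frac{\ln k\ln m}{m}\ \le\ 2e^2C\,\Lambda_\gamma\frac{\ln k\ln m}{m}.$$

*Proof.* For each multiset $U$ of $m+1$ instances, let $A_U$ be the learner of Thm. 2 for the restriction of $\mathcal H$ to $U$ and the uniform distribution on $U$. Restriction does not increase $N_\gamma$. To predict on $x$, let $U$ consist of $x$ and the training instances. Draw $m$ examples from the training set with replacement, run $A_U$ on them, and evaluate the result on $x$.

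Given $U$, the test instance is a uniformly random one of its $m+1$ positions. The input of $A_U$ is distributed as $m$ uniform draws from $U$, conditioned on missing that position. This event has probability at least $1/e$. Hence the expected cost is at most $e$ times the expected error of $A_U$ under the uniform distribution on $U$. Thm. 2 and Lemma 1 give the two inequalities. □

The factor $O(\log k\log m)$ does not depend on the depth of the tree, or on its edge lengths if the edges are weighted.

## 5. Examples

We close with two examples concerning the factor $\log k$. The first shows that the optimal error can exceed $N_\gamma/(m+1)$ by this factor even when the hierarchy is known. It uses the correlation of Popescu and Rohrlich (1994).

Take $n$ instances and $k=2^n$ labels. The label of $x$ is a leading bit $w_x$ followed by bits $r_{xz}$ for $z\ne x$. Let $\mathcal H$ consist of all labelings with
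$$r_{xz}+r_{zx}=w_xw_z\pmod2\qquad\text{for all }x\ne z,$$
and let $\gamma$ be the two-group taxonomy given by the leading bit. Suppose that a cube varied the leading bits of two instances. Summing the four resulting equations would give $0=1$. Hence $N_\gamma=1$.

On the other hand, flipping $w_x$ and adding $w_z$ to each $r_{xz}$ is an involution of $\mathcal H$ that changes only the label of $x$. For a uniform target, the leading bit of an unseen instance is therefore a fair coin. Taking $\mathcal D$ uniform and $m=n-1$ gives $\Lambda_\gamma\ge(\log_2k)/(2e)$.

The second example shows that choosing the hierarchy after training can cost a factor $\Omega(\log k)$ even relative to $\Lambda_\gamma$. Give each of $n\ge2$ instances two private labels, allow all $2^n$ labelings, and add one instance with a fixed label. Thus $k=2n+1$. Any taxonomy that isolates a single private label has $\Lambda_\gamma\le1$, by memorizing the sample.

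Let $m\ge n\ln n$, give each of the $n$ instances mass $\varepsilon=(\ln n)/(2m)$, and put the rest on the added instance. Each of the $n$ instances is unseen with probability at least $1/n$, and these events are pairwise negatively correlated. By the second moment inequality, some instance is unseen with probability at least $1/2$. For a uniform target, the first such instance is misclassified with probability at least $1/2$. Isolating its correct label shows that every learner has $\mathbb E\sup_\gamma\mathrm{err}_\gamma(f)/\Lambda_\gamma\ge(\ln n)/(8m)$ on some target.

For a hierarchy that is fixed in advance but hidden, we have determined the worst-case price of blindness in terms of the diameter, but not in terms of $k$. The bounds $\Omega(\sqrt{\log\log k})$ and $O(\log k\log m)$ remain far apart. The class of Sec. 3 is also specially constructed, and we do not know whether linear prototype classifiers exhibit a similar separation.
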